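# BELOW TWO VARIABLES: EXACT GAUSSIAN LABEL REACHABILITY UNDER SHARED UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An uncertain category center can move both a composed scalar and the rule that decodes it. For Gaussian decoding, recent work reduces the resulting label reachability problem to nonlinear feasibility in two real variables, on separated boxes and on strict-gap families. For separated boxes, we eliminate both variables. With $Q$ labels and $m$ factors, the exact label set is computed in $O(Q(m+\log^2 Q))$ rational operations, with no root finding and no monotonicity assumption on the decoder. For every family defined by bimonotone linear inequalities, including the strict-gap families, we reduce reachability to sign tests in one variable. The base values at which a label appears or disappears have algebraic degree at most $\max(1,r)$, where $r$ counts the distinct centers in the product. This bound is sharp, and on the deployed eight-center family these values need not be expressible by radicals. Finally, we prove a dichotomy for every fixed finite set of constraint forms: reachability is polynomial if all forms are bimonotone and NP-hard otherwise. Ties and strict constraints are treated exactly throughout.

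## 1 INTRODUCTION

An exact description of an uncertain decision can still leave the decision hard to compute. Suppose that a base proportion is multiplied by several category centers, and that the product receives the label of its largest Gaussian membership. Each center is then both an operand and a decoding reference. A label is attainable only if one choice of centers serves both roles.

Anonymous (2027) shows that this question can be expressed with two real unknowns, the product and the candidate center. The reduction covers independent, separated center intervals and the strict spacing constraints of the Differentiable Fuzzy Inference Layer (DFIL). It leaves a nonlinear problem for each label and each position of the product among the centers. In the reported experiments, solving these problems is slower than solving the original formulation.

For separated intervals, we show that no nonlinear problem needs to be solved. A product of proportions never exceeds one of its factors, and contracting a configuration toward one preserves its distance comparisons. These facts leave at most two test points for a label whose center is absent from the product, and one linear scan for each remaining label. For a fixed chain length, the whole label set takes nearly linear time.

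Dependent centers need a second argument. We allow any system of strict or weak inequalities that bound one center by an increasing affine function of another. This includes lower and upper gaps, ratio bounds and rigidly linked centers. The product is convex under a common translation and log-concave when the decoded scalar is held fixed. Extremal configurations can therefore be moved onto finitely many rational segments, leaving one variable.

Both reductions reach a boundary. The deployed spacing constraints already produce thresholds with no expression in radicals, so the rational thresholds of the box case do not extend to them. Admitting any single constraint form outside the monotone class makes reachability NP-hard, even with equal widths.

## 2 Related Work

**Shared operands and decoders.** DFIL is described by Zhang & Alanwar (2026). The closest results are Theorems B.13 and B.15 of Anonymous (2027), which give the two-variable reductions. Theorem B.12 of that paper treats fixed centers in $O(Q^3)$ operations, and Theorem B.11 gives a closed form when every decoder in the box is monotone. We take from that work the problem, the elimination of widths, the division into cuts, and the use of extremal center vectors with endpoint flags. General fixed-dimensional algorithms (Basu et al., 2006) already give polynomial bounds for two-variable formulas. Our additions are the removal of the remaining variables, the nearly linear bound, the larger families and the two sharpness results.

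**Monotone linear constraints.** The lattice structure of bimonotone systems is classical (Topkis, 1976; Veinott, 1989). So are propagation along paths and loops (Shostak, 1981) and quasipolynomial elimination by doubling path lengths (Nelson, 1978). Lemmas B.1 and B.2 put these ideas in the form we need. Our search structure uses standard lower envelopes (Sharir & Agarwal, 1995) and trees of convex hulls (Overmars & van Leeuwen, 1981).

**Limits of exact computation.** Minimizing a product over a general polytope is NP-hard (Matsui, 1996). Bodirsky et al. (2012) classify semilinear extensions of linear feasibility. Our dichotomy instead fixes the nonlinear query and varies the permitted linear forms. The use of Galois groups to exclude closed forms in geometric optimization follows Bajaj (1988).

## 3 The Decision Problem and Its Uncertainty Families

### 3.1 Composition and Decoding

Fix $Q\ge2$ and multiplicities $k_0,\dots,k_{Q-1}\in\mathbb N_0$. The indices in $J=\{j:k_j>0\}$ are *used*. Put $r=|J|$ and $m=\sum_jk_j$. The composed scalar and its label are

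$$s=pM(c),\qquad M(c)=\prod_{j\in J}c_j^{k_j},\qquad G_{c,\sigma}(s)=\arg\min_j\frac{|s-c_j|}{\sigma_j},\tag{1}$$

with ties going to the smaller index. The base $p\in[p^-,p^+]\subseteq[0,1]$, the widths $\sigma_j\in[v_j,w_j]\subset(0,\infty)$ and the center vector $c\in\mathcal C$ vary independently. All data are rational. The chain is given as a list, so $m$ counts toward the input length.

Let $P_q$ be the set of $p\in[0,1]$ for which some allowed $c,\sigma$ give label $q$. Then $q$ is *attainable* when $P_q$ meets $[p^-,p^+]$. We call the boundary points of $P_q$ its *thresholds*.

For a candidate $q$, put $\rho_q=1$ and $\rho_j=v_j/w_q$ for $j\ne q$. The widths $\sigma_q=w_q$ and $\sigma_j=v_j$ favor $q$ in all comparisons at once. Hence some allowed widths give label $q$ at $(s,c)$ if and only if

$$|s-c_j|\ge\rho_j|s-c_q|\quad\text{for all }j\ne q,\text{ strictly for }j<q.\tag{2}$$

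### 3.2 Center Families

A family $\mathcal C$ is a nonempty set defined by finitely many strict or weak linear inequalities. These include $0<\ell_j\le c_j\le u_j\le1$ and $c_{j-1}<c_j$.

A *separated box* has $u_j<\ell_{j+1}$ and no further constraints. A *strict-gap family* allows overlapping intervals and imposes $c_j-c_{j-1}>g$ for some $g\ge0$, possibly with a strict lower bound on $c_0$. The *deployed family* has $g=.96/(10^4+Q)$, $c_0>.02+g$ and $c_{Q-1}=.98$ (Anonymous, 2027, Corollary B.16).

A linear form is *bimonotone* if it has at most one positive and at most one negative coefficient. A *bimonotone family* uses only such forms. Apart from bounds on single centers, its constraints read $c_j\le ac_i+b$ or $c_j<ac_i+b$, with *gain* $a>0$. If every gain is one, we call it a *difference family*. Separated boxes and strict-gap families are difference families.

We repeatedly use two facts, both obtained by differentiating twice. A product of positive nondecreasing affine functions of one variable is convex, and strictly so if two factors have positive slope. A product of positive affine functions is log-concave.

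## 4 How Many Variables Does a Separated Box Need?

Since $p$ and all centers are at most one, every used center satisfies $c_j\ge s$. The largest distance that rival $j$ can keep from $s$ is therefore

$$R_j(s)=\begin{cases}u_j-s,&j\in J,\\ \max\{s-\ell_j,\ u_j-s\},&j\notin J.\end{cases}$$

Put $\Delta(s)=\min_jR_j(s)/v_j$, and let $\iota(s)$ be the least minimizing index. This envelope is common to all labels. With $d_q(s)=\operatorname{dist}(s,[\ell_q,u_q])$, define

$$S_q=\{s\in[0,1]:\ w_q\Delta(s)>d_q(s),\ \text{ or }\ w_q\Delta(s)=d_q(s)\text{ and }\iota(s)\ge q\}.\tag{3}$$

At $s\in S_q$, the ratios $s/M(c)$ compatible with label $q$ form an interval with upper endpoint

$$\psi(s)=s\Big/\prod_{j\in J}\max\{\ell_j,\ s+\rho_jd_q(s)\}^{k_j}.\tag{4}$$

**No remaining variable (Theorem A.4).** On a separated box, the exact label set can be computed in $O(Q(m+\log^2Q))$ arithmetic operations and comparisons. Every threshold is rational.

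**Why no root is needed.** The function $\psi$ can have irrational critical points, but values above one are not base proportions. On $S_q$, the truncation $\min\{1,\psi\}$ is nondecreasing up to an explicit peak and nonincreasing afterward. The peak is

$$s^*=\min_{j\in J}\frac{\ell_j+\rho_ju_q}{1+\rho_j}\quad\text{if }J\ne\emptyset\text{ and }q<\min J,\qquad s^*=1\quad\text{otherwise}.\tag{5}$$

It thus suffices to inspect the feasible scalars nearest to $s^*$.

For example, Anonymous (2027) considers centers in $[.19,.21]\times[.49,.51]\times[.79,.81]$, widths in $[.39,.41]\times[.019,.021]\times[.049,.051]$, and $s=pc_2$. With $p^+=1$, that paper finds the labels $\{0,2\}$ at $p^-=.85$ and $\{2\}$ at $p^-=.98$. Equation (5) gives $s^*=33419/45900\in S_0$. Label zero therefore disappears exactly when $p^->\psi(s^*)=33419/36261\approx.9216$.

## 5 Exact Decisions With Dependent Centers

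### 5.1 Bimonotone Families: Move to a Segment

Fix $q$ and a cut $h\in\{0,\dots,Q\}$. Put $\varepsilon_j=1$ for $j<h$ and $\varepsilon_j=-1$ otherwise. Let $K_{q,h}$ consist of the $(s,c)\in[0,1]\times\mathcal C$ satisfying

$$d:=\varepsilon_q(s-c_q)\ge0,\qquad \varepsilon_j(s-c_j)\ge\rho_jd\quad(j\ne q),\text{ strictly for }j<q.\tag{6}$$

These sets are convex. Their union over $h$ is the solution set of (2), as one sees by taking $h=\#\{j:c_j<s\}$.

**One-variable reachability (Theorem B.3 and Corollary B.4).** On a bimonotone family, attainability is decided by sign tests of univariate polynomials on explicit rational segments. Every threshold has algebraic degree at most $\max(1,r)$, whatever the multiplicities. Difference families need $O((r+1)^2Q)$ segments per label and cut. The bit complexity is polynomial when the number of distinct gains is bounded, and quasipolynomial in general.

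**Why segments suffice.** After closure, the centers compatible with a given $(s,d)$ have a least element $L$ and a greatest element $U$, both piecewise affine. On each cell, $M(U)$ is convex in $s$ and $M(L)$ is log-concave in $d$. An interior minimum of $s/M(U)$, or maximum of $s/M(L)$, must then persist along a whole chord. We choose segments that meet every such chord in the cell's interior, which also preserves attainment under strict constraints.

The correlated example in Appendix B.6 of Anonymous (2027) lies outside that paper's theorems. It has $c=(x,x+.01,x+.30)$ with $x\in[.02,.60]$, equal widths and $s=pc_2^2$. This is a difference family. Maximizing $(x+.005)/(x+.3)^2$ along one segment gives $P_0=[0,50/59]$.

### 5.2 Where Elimination Stops

**Sharp algebraic degree (Theorem C.2).** For every $r\ge2$, some strict-gap instance has a threshold of degree $r$ whose Galois group is the full symmetric group. The case $r=5$ occurs on the deployed family with $Q=8$. No formula using arithmetic, comparisons and radicals can therefore produce all thresholds of that family.

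**A complete classification of constraint forms (Theorem C.3).** Fix a finite set $\Gamma$ of rational linear forms. A *$\Gamma$-family* is given by the center bounds, the center order, and any number of conditions placing a form of $\Gamma$, evaluated at distinct centers, in an interval. If all forms in $\Gamma$ are bimonotone, the label set is computable in polynomial time. Otherwise attainability is NP-hard and deciding whether the label set is a singleton is coNP-hard.

## 6 Discussion and Limitations

The dependence among centers determines the kind of computation that an exact decision requires. Separated boxes need only rational arithmetic. Bimonotone families need univariate sign tests, and every other constraint form can encode vertex cover.

The bound for boxes counts exact arithmetic operations, and their bit cost grows with precision and depth. Widths and the base remain independent of the centers. The dichotomy permits two-sided bounds on each form. Polynomial time for unboundedly many distinct gains is not established here. The Galois obstruction concerns formulas for thresholds and does not prevent exact comparison with a given rational base.

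## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been machine-checked, and no experiments are reported.

## REFERENCES

Anonymous. Beyond labels: A composable ordinal interface for language models. Submission to ICLR, 2027.

Chanderjit Bajaj. The algebraic degree of geometric optimization problems. *Discrete & Computational Geometry*, 3:177–191, 1988.

Saugata Basu, Richard Pollack, and Marie-Françoise Roy. *Algorithms in Real Algebraic Geometry*. Springer, second edition, 2006.

Manuel Bodirsky, Peter Jonsson, and Timo von Oertzen. Essential convexity and complexity of semi-algebraic constraints. *arXiv:1210.0420*, 2012.

Richard M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pp. 85–103, 1972.

Serge Lang. *Fundamentals of Diophantine Geometry*. Springer, 1983.

Tomomi Matsui. NP-hardness of linear multiplicative programming and related problems. *Journal of Global Optimization*, 9:113–119, 1996.

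Charles G. Nelson. An $n^{\log n}$ algorithm for the two-variable-per-constraint linear programming satisfiability problem. Technical report, Stanford University, 1978.

Mark H. Overmars and Jan van Leeuwen. Maintenance of configurations in the plane. *Journal of Computer and System Sciences*, 23:166–204, 1981.

Micha Sharir and Pankaj K. Agarwal. *Davenport–Schinzel Sequences and Their Geometric Applications*. Cambridge University Press, 1995.

Robert Shostak. Deciding linear inequalities by computing loop residues. *Journal of the ACM*, 28:769–779, 1981.

Donald M. Topkis. The structure of sublattices of the product of $n$ lattices. *Pacific Journal of Mathematics*, 65(2), 1976.

Arthur F. Veinott, Jr. Representation of general and polyhedral subsemilattices and sublattices of product spaces. *Linear Algebra and its Applications*, 114/115:681–704, 1989.

Zhen Zhang and Amr Alanwar. Differentiable fuzzy inference layer: A monotone, compositional ordinal reasoning head for large language models. *arXiv:2609.26113*, 2026.

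## A Rational Decisions on Separated Boxes

### A.1 Ratios at a Fixed Scalar

Fix $q$. A vector $c$ in the box is *feasible at* $s\in[0,1]$ if it satisfies (2) and has $c_j\ge s$ for all $j\in J$. Let $V(s)$ be the set of ratios $s/M(c)$ over these vectors. The extra inequalities hold whenever $s/M(c)\le1$. Thus $q$ is attainable exactly when some $V(s)$ meets $[p^-,p^+]$.

For $j\in J$, define

$$L_j(s)=\max\{\ell_j,s+\rho_jd_q(s)\},\qquad U_j(s)=\begin{cases}u_j,&j\ne q,\\ \min\{u_q,s+w_q\Delta(s)\},&j=q.\end{cases}$$

Put $\chi(s)=s/M(U(s))$, and note that $\psi(s)=s/M(L(s))$.

**Lemma A.1 (the ratio interval).** *The set $V(s)$ is nonempty exactly when $s\in S_q$. It is then an interval with endpoints $\chi(s)\le\psi(s)$, and it equals $\{0\}$ if $s=0$. For $s>0$:*

1. *$\psi(s)$ is excluded exactly when some used $j<q$ has $s+\rho_jd_q(s)\ge\ell_j$.*
2. *$\chi(s)$ is excluded exactly when $q\in J$, $\iota(s)<q$ and $s+w_q\Delta(s)\le u_q$.*

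*Proof.* To test feasibility, put $c_q$ as close to $s$ as possible and each rival as far away as allowed. Then (2) becomes $R_j(s)/v_j\ge d_q(s)/w_q$ for $j\ne q$, strictly for $j<q$.

Consider the same weak inequality for $j=q$. It always holds when $q\notin J$. When $q\in J$, it holds exactly when $s\le u_q$, which is the condition for choosing $c_q\ge s$. Together these inequalities give (3).

Keep the unused centers at the positions just described. The remaining conditions are linear in the used centers, so they define a convex set, and $V(s)$ is an interval. The closure of this set has least element $L(s)$ and greatest element $U(s)$. Since $M$ increases strictly in each used coordinate, for $s>0$ an endpoint is included exactly when the corresponding vector satisfies the strict comparisons. This gives the two rules. □

Call $s\in S_q$ *high* if $V(s)$ contains a value at least $p^-$, and *low* if it contains a value at most $p^+$. Since $V(s)$ is an interval, $q$ is attainable exactly when some point is both high and low.

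A point $y$ in the closure $\overline{S_q}$ *passes* if it is high or if $\psi(y)>p^-$. In the latter case, all sufficiently close points of $S_q$ are high.

### A.2 Moving Toward the Peak

**Lemma A.2 (contraction toward one).** *If $s$ is high and $y\in\overline{S_q}$ lies in the closed interval between $s$ and $s^*$, then $y$ passes.*

*Proof.* Assume $y\ne s$. Since $\Delta(y)\ge0$, we have $y\le u_j$ for all $j\in J$.

*Case $s<y\le u_q$.* Choose $c$ feasible at $s$ with $p^-M(c)\le s$. Write $y=(1-\theta)s+\theta$ with $0<\theta\le1$, and put $\hat c_j=(1-\theta)c_j+\theta$. From $\ell_q\le1$ we get $d_q(y)\le(1-\theta)d_q(s)$. Each used center has $c_j\ge s+\rho_jd_q(s)$, so $\hat c_j\ge y+\rho_jd_q(y)$. Also $\hat c_j\ge\ell_j$. Convexity of the product in $\theta$ now gives

$$p^-M(L(y))\le p^-M(\hat c)\le p^-\big((1-\theta)M(c)+\theta\big)\le y.\tag{7}$$

If $y\ge\ell_q$, then $d_q(y)=0$, no used index is below $q$, and $R_j(y)>0$ for all $j\ne q$. Hence $y\in S_q$ and $\psi(y)$ is included. By (7), $y$ is high.

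If $y<\ell_q$, then $\theta<1$, and we show that (7) is strict. For $p^-<1$, its last inequality is strict. For $p^-=1$, we have $M(c)\le s<1$, while $s<c_j$ for every used $j$ because $d_q(s)>0$. At least two of the $m$ factors are therefore below one, and strict convexity makes the middle inequality strict. Thus $\psi(y)>p^-$.

*Case $s<y$ and $u_q<y\le s^*$.* Every used index exceeds $q$, and (5) gives $L_j(y)=\ell_j$ for $j\in J$. So $\psi(y)=y/M(\ell)>s/M(\ell)\ge\psi(s)\ge p^-$.

*Case $s^*\le y<s$.* Here $s^*<1$, so some $j\in J$ attains the minimum in (5), and $s^*>u_q$. For $x\ge s^*$, the quotient $L_j(x)/x=1+\rho_j-\rho_ju_q/x$ increases strictly. All remaining factors of $M(L(x))$ are nondecreasing. Hence $\psi(y)>\psi(s)\ge p^-$. □

### A.3 Searching the Common Envelope

**Lemma A.3 (envelope queries).** *In $O(Q\log Q)$ operations, one can partition $[0,1]$ into $O(Q)$ points and open intervals on which $\Delta$ is affine and $\iota$ is constant. Within the same bound, one can build a structure that answers the following query in $O(\log^2Q)$ operations: given $q$ and a closed interval $I$, return the infimum and supremum of $S_q\cap I$, or report that it is empty.*

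*Proof.* The function $R_i/v_i$ has slope $-1/v_i$ up to a turning point and slope $1/v_i$ afterward. For used $i$, place that point at $+\infty$. If $v_i\le v_j$, the difference $R_i/v_i-R_j/v_j$ is nonincreasing before the turning point of $i$ and nondecreasing after it. The set where $i$ precedes $j$, comparing first by value and then by index, is thus an interval.

It follows that $\iota$ contains no alternation $i,j,i,j$. By the order-two Davenport–Schinzel bound, it has at most $2Q-1$ runs. Splitting at turning points gives $O(Q)$ pieces. The same bound holds for subfamilies, so divide and conquer with linear-time merging constructs the partition.

For a query, split $I$ at $\ell_q$ and $u_q$. On each part, $d_q/w_q$ agrees with an affine function $\lambda$. Pieces only partly covered are handled directly.

Represent a point piece by itself, with tag $\iota$. Represent an open piece by its midpoint, with tag $\iota$, and by its endpoints, with tag $-1$. A fully covered piece meets $S_q$ exactly when some representative $x$ satisfies

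$$\Delta(x)+\tau\operatorname{tag}(x)-\lambda(x)\ge\tau q,\tag{8}$$

where $\tau$ is a positive infinitesimal. Indeed, an affine function that is nonnegative somewhere in an open interval is either positive at an endpoint or identically zero.

Build a balanced tree on the pieces. At each node, store the upper convex hull of its points $(x,\Delta(x)+\tau\operatorname{tag}(x))$. Orientation tests are linear in the heights, so they reduce to lexicographic comparisons of pairs. The points are already sorted, and construction takes $O(Q\log Q)$ operations. Binary search on a hull decides in $O(\log Q)$ operations whether its node contains a solution of (8). Finding the first or last such piece in a range visits $O(\log Q)$ nodes. Within that piece, the answer follows from one linear inequality. □

### A.4 The Exact Label Set

**Theorem A.4 (nearly linear rational reachability).** *For a separated box and arbitrary positive width intervals, all attainable labels can be found in $O(Q(m+\log^2Q))$ arithmetic operations and comparisons. Every threshold is rational.*

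*Proof. Unused candidates.* Let $q\notin J$. By Lemma A.1, the low points form $T=S_q\cap[0,p^+M(u)]$. Compute

$$y_1=\sup(T\cap[0,s^*]),\qquad y_2=\inf(T\cap[s^*,1]),$$

omitting a point if its set is empty. If $T$ contains a high point, then $y_1$ or $y_2$ passes by Lemma A.2. Conversely, a passing $y_i$ is either a high point of $T$ or a limit of such points. So $q$ is attainable exactly when one of them passes. This costs $O(m+\log^2Q)$ operations.

*Used candidates.* Let $q\in J$. Refine the partition of Lemma A.3 at $\ell_q$ and $u_q$, and then at isolated solutions of $w_q\Delta=d_q$ and $s+w_q\Delta=u_q$. Now $S_q$ is a union of $O(Q)$ pieces. On each, $U_q$ is affine and the inclusion rule for $\chi$ is constant.

On an open piece, $p^+M(U(s))-s$ is convex, since it is a nonnegative multiple of $U_q(s)^{k_q}$ minus a linear term. If it is nonnegative at an interior point, it is positive at an endpoint or identically zero. The piece therefore contains a low point exactly when this function is positive at an endpoint or the midpoint is low. Point pieces are tested directly.

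If no piece contains a low point, reject $q$. Otherwise let $E$ be the last such piece and put $y=\sup E$. We claim that $q$ is attainable exactly when $y$ passes. A point that is both high and low is at most $y$, so necessity follows from Lemma A.2 with $s^*=1$.

Suppose that $y$ passes. Add $y$ to $E$ if $y\in S_q$. The resulting interval contains a low point and a high point, and each of its points is of at least one kind. If none were of both kinds, connectedness would give a point $x$ of the interval in the closure of both classes. Continuity would then yield

$$p^+\le\chi(x)\le\psi(x)\le p^-.$$

The nonempty set $V(x)$ would equal $\{p^-\}=\{p^+\}$, making $x$ both high and low. This contradiction proves the claim.

After the constant factors of $M(U)$ are multiplied once, the scan costs $O(Qk_q)$ operations. The final test costs $O(m+\log Q)$. Summing over all candidates gives the stated bound.

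*Thresholds.* Apply these tests with $p^-=p^+=p$. Each test point belongs to a finite set of rationals independent of $p$, except possibly $pM(u)\in S_q$ for an unused candidate. That exceptional point always passes, because $p=\chi(pM(u))$ is included. Both the choice of test points and the outcomes are thus determined by comparing $p$ with finitely many rationals. □

## B One-Variable Reachability on Bimonotone Families

### B.1 Propagating a Bound

Write $\overline{\mathcal C}$ for the closure of $\mathcal C$. Since $\mathcal C$ is nonempty, this closure is obtained by making every inequality weak. An inequality $c_j\le ac_i+b$ with $a>0$ is preserved by coordinatewise minima and maxima. Hence $\overline{\mathcal C}$ is a compact lattice. Its least and greatest elements, $\bar\ell$ and $\bar u$, are computable by linear programming. Define

$$f_{ji}(x)=\max\{c_j:c\in\overline{\mathcal C},\ c_i\le x\}\quad(x\ge\bar\ell_i),$$

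$$e_{ji}(x)=\min\{c_j:c\in\overline{\mathcal C},\ c_i\ge x\}\quad(x\le\bar u_i).$$

**Lemma B.1 (size of the propagation maps).** *Suppose there are $n$ inequalities and $\kappa$ distinct gains. Each $f_{ji}$ is a minimum, and each $e_{ji}$ a maximum, of at most*

$$N=1+\min\{(2Q)^\kappa,\ (n+1)(2Q)^{\lceil\log_2Q\rceil}\}$$

*nondecreasing rational affine functions. These can be computed in time polynomial in $N$ and the input length.*

*Proof.* Regard $c_j\le ac_i+b$ as an arc from $i$ to $j$ carrying the map $x\mapsto ax+b$. A walk carries the composition of its maps. Fix $i$ and $x\ge\bar\ell_i$. Let $y_j$ be the minimum of $\bar u_j$ and the values $\pi(x)$ over simple paths $\pi$ from $i$ to $j$, including the empty path when $j=i$.

Every $c\in\overline{\mathcal C}$ with $c_i\le x$ satisfies $c\le y$. In particular, $\bar\ell\le y\le\bar u$, and also $y_i\le x$. We check that $y$ satisfies each arc $j\to k$, with map $\phi$.

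If $y_j=\bar u_j$, then $\phi(y_j)\ge\bar u_k\ge y_k$. Otherwise $y_j=\pi(x)$ for a simple path $\pi$. If $\pi$ avoids $k$, appending the arc gives $\phi(y_j)\ge y_k$. If it visits $k$, write $\phi\circ\pi=\omega\circ\pi'$, where $\pi'$ is the prefix ending at $k$ and $\omega$ is a cycle. The affine inequality $\omega(z)\ge z$ holds at $\bar\ell_k$ and $\bar u_k$, and hence at $y_k$. Therefore

$$\phi(y_j)=\omega(\pi'(x))\ge\omega(y_k)\ge y_k.$$

So $y\in\overline{\mathcal C}$ and $f_{ji}(x)=y_j$.

Every walk gives a valid upper bound. We may thus replace simple paths by all walks of length at most $2^{\lceil\log_2Q\rceil}<2Q$. If $F^H_{ji}$ is the minimum over walks of length at most $H$, then

$$F^{2H}_{ji}=\min_kF^H_{jk}\circ F^H_{ki},$$

where missing terms are ignored. Composing two increasing piecewise affine functions at most adds their numbers of pieces. A lower envelope of lines uses each line at most once. Each doubling therefore multiplies the number of pieces by at most $2Q$, starting from at most $n+1$.

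The pieces also have distinct slopes, each a product of fewer than $2Q$ gains. This gives the bound $(2Q)^\kappa$. Both bounds hold at every stage, and all coefficients have polynomial length. Replacing $c$ by $-c$ treats $e_{ji}$. □

### B.2 Extremal Centers

Fix $q,h$ with $K=K_{q,h}$ nonempty. Put

$$z_j=s-\varepsilon_j\rho_jd,\qquad I^+=\{j:j<h\}\cup\{q\},\qquad I^-=\{j:j\ge h\}\cup\{q\}.$$

For $0\le s\le1$ and $d\ge0$, the fiber of $\overline K$ over $(s,d)$ consists of the $c\in\overline{\mathcal C}$ with $c_i\le z_i$ on $I^+$ and $c_j\ge z_j$ on $I^-$. Let $\Omega$ be the projection of $\overline K$ to the $(s,d)$-plane. It is a compact convex polygon, possibly degenerate.

**Lemma B.2 (least and greatest centers).** *Over $(s,d)\in\Omega$, the fiber has greatest and least elements*

$$U_j=\min_{i\in I^+}f_{ji}(z_i),\qquad L_j=\max_{i\in I^-}e_{ji}(z_i).\tag{9}$$

*The polygon $\Omega$ is defined by $0\le s\le1$, $d\ge0$, $z_i\ge\bar\ell_i$ and $z_j\le f_{ji}(z_i)$, for $i\in I^+$ and $j\in I^-$.*

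*Proof.* The lattice $\{c\in\overline{\mathcal C}:c_i\le z_i\}$ is nonempty exactly when $z_i\ge\bar\ell_i$. Its greatest element is then $(f_{ji}(z_i))_j$. The coordinatewise minimum of these vectors over $I^+$ belongs to $\overline{\mathcal C}$ and obeys every upper cutoff. It dominates all other vectors that do so. The fiber is nonempty exactly when this vector also obeys the lower cutoffs. The formula for $L$ is symmetric. □

### B.3 Reduction to Segments

Divide $\Omega$ into finitely many closed convex rational cells on which all $U_j,L_j$ with $j\in J$ are affine. In each two-dimensional cell, join the average of its vertices to every vertex. The *pieces* are the vertices, these averages, and the relatively open edges and joining segments. Their union is the *skeleton*. It does not depend on $p^\pm$ or on the positive values of the $k_j$.

Call $(s,d)\in\Omega$ *$U$-admissible* if some $(s,c)\in K$ over it has $sc_j=sU_j(s,d)$ for all $j\in J$. Since $c\le U$, these equations are equivalent to $s/M(c)=s/M(U)$. Define $L$-admissibility in the same way. At a rational point, each is a linear feasibility question.

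**Theorem B.3 (one-variable reduction).** *Each kind of admissibility is constant on each piece. Label $q$ is attainable if and only if, for some $h$ with $K_{q,h}\ne\emptyset$, both conditions hold:*

1. *Some piece contains a point with $s<p^+M(U)$, or some $U$-admissible piece contains a point with $s\le p^+M(U)$.*
2. *Some piece contains a point with $s>p^-M(L)$, or some $L$-admissible piece contains a point with $s\ge p^-M(L)$.*

*Each test involves one polynomial in one variable, of degree at most $\max(1,m)$. The set $P_q$ is a union of at most $Q+1$ intervals whose endpoints have degree at most $\max(1,r)$ over $\mathbb Q$.*

*Proof. Admissibility.* Let $F$ be any relatively open convex subset of a cell. Suppose $y\in F$ is $U$-admissible, with witness $x\in K$. Any other $y'\in F$ can be written as $\theta y+(1-\theta)y''$ with $y''\in F$ and $0<\theta<1$. Let $x''\in\overline K$ be the point over $y''$ with centers $U(y'')$.

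The point $\theta x+(1-\theta)x''$ lies over $y'$. It belongs to $K$, because the positive weight on $x$ preserves every strict inequality. If $s>0$ at $y$, its used centers equal $U_j(y')$ by affinity. If $s=0$ at $y$, the nonnegative affine function $s$ vanishes throughout $F$. In both cases $y'$ is admissible. The same argument applies to $L$. Admissibility is therefore constant on each piece and on the interior of each two-dimensional cell.

*The ratio interval.* Since $K$ is convex, $V=\{s/M(c):(s,c)\in K\}$ is an interval. By Lemma B.2 and continuity, its endpoints are

$$\alpha=\min_\Omega\frac{s}{M(U)},\qquad \beta=\max_\Omega\frac{s}{M(L)}.$$

An endpoint belongs to $V$ exactly when it has an admissible optimizer of the corresponding kind.

*Moving an optimizer.* An optimizer off the skeleton lies in the interior of a two-dimensional cell. First suppose it attains $\alpha$, and consider the chord through it with $d$ fixed. By (9), each used $U_j$ is positive, affine and nondecreasing in $s$ on this chord. Thus $\alpha M(U)-s$ is convex there. It is nonpositive and vanishes at an interior point, so it vanishes on the whole chord.

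Now suppose the point attains $\beta$, and take the chord with $s>0$ fixed. On it, $\log M(L)$ is concave and has an interior minimum, so it is constant.

In either case, the chord meets the skeleton in the interior of the cell. Indeed, the cell has vertices strictly on both sides of the chord. Either the vertex average lies on the chord, or its segment to a vertex on the opposite side crosses it. The intersection point has the same value and admissibility as the original point. Both endpoints of $V$, and their inclusion, are therefore determined on the skeleton.

Condition 1 now says that $V$ contains a value at most $p^+$. Condition 2 says that it contains a value at least $p^-$. An interval has both properties exactly when it meets $[p^-,p^+]$. Finally, $P_q$ is the union of the sets $V\cap[0,1]$ over the cuts.

*Algebraic degree.* Parameterize a segment rationally, and write $c$ for $U$ or $L$. The derivative of $s/M(c)$ vanishes exactly at the roots of

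$$s'\prod_{j\in J}c_j-s\sum_{j\in J}k_jc_j'\prod_{i\in J\setminus\{j\}}c_i.\tag{10}$$

This polynomial has rational coefficients and degree at most $r$. If it is identically zero, the ratio is a rational constant. Otherwise an extremum occurs at a rational endpoint or at a root of (10), and its value lies in the field generated by that point. □

### B.4 Number and Cost of the Tests

**Corollary B.4 (complexity).** *The exact label set of a bimonotone family is computable in time polynomial in $N$ and the input length. For a difference family, $O((r+1)^2Q)$ pieces suffice for each label and cut.*

*Proof.* Each coordinate in (9) is a minimum or maximum of at most $QN$ affine functions. Cut $\Omega$ by the lines on which two of them agree. This planar arrangement has size polynomial in $Q$ and $N$. Nonemptiness and admissibility are decided by linear programming, with a common slack variable for the strict inequalities. Whether a rational univariate polynomial takes a given sign on a rational interval is decidable in time polynomial in its degree and the bit lengths of the data (Basu et al., 2006).

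For a difference family, the path formula gives $f_{ji}(x)=\min\{\bar u_j,x+\lambda_{ji}\}$, where $\lambda_{ji}$ may be $+\infty$. Hence

$$U_j=\min\{\bar u_j,s+a_j(d)\},\qquad L_j=\max\{\bar\ell_j,s+b_j(d)\},$$

where each finite $a_j$ or $b_j$ has at most $Q$ affine pieces. The constraints $z_j\le z_i+\lambda_{ji}$ involve only $d$, so $\Omega$ has $O(Q)$ edges.

Cut $\Omega$ along the at most $2r$ graphs $s=\bar u_j-a_j(d)$ and $s=\bar\ell_j-b_j(d)$. Also cut along the $O(rQ)$ lines of constant $d$ through their breakpoints. The resulting cells are convex, and all used $U_j,L_j$ are affine on them. Two graphs contribute $O(Q)$ intersection vertices, and each line meets each graph once. The boundary contributes $O((r+1)Q)$ vertices. The planar subdivision, including its joining segments, therefore has size $O((r+1)^2Q)$. □

## C Sharpness of the Reductions

### C.1 Thresholds Without Radical Expressions

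We use the following form of Hilbert's irreducibility theorem (Lang, 1983, Chapter 9). For a separable polynomial over $\mathbb Q(\gamma_1,\dots,\gamma_r)$, the rational specializations that preserve its Galois group are dense in $\mathbb R^r$. Write $\mathfrak S_r$ for the symmetric group.

For $r\ge2$ and $\gamma\in(0,\infty)^r$, put $A(s)=\prod_j(s+\gamma_j)$. The function $\sum_js/(s+\gamma_j)$ increases from $0$ to $r$ on $(0,\infty)$. The point $s_\gamma$ where it equals one is the unique positive maximizer of $s/A(s)$, and it depends continuously on $\gamma$.

**Lemma C.1 (a generic maximum).** *For a dense set of positive rational $\gamma$, the number $s_\gamma/A(s_\gamma)$ has degree $r$, and its minimal polynomial has Galois group $\mathfrak S_r$.*

*Proof.* Treat $\gamma$ as indeterminate. Write $A=\sum_ia_is^i$ with $a_r=1$, and put $F=\mathbb Q(a_0,\dots,a_{r-1})$. The critical polynomial is

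$$W=sA'-A=\sum_i(i-1)a_is^i.$$

It does not involve $a_1$. Its monic reversal has root sum zero and otherwise algebraically independent coefficients. Translating the roots by a further indeterminate gives the general polynomial of degree $r$. Hence the splitting field $E'$ of $W$ has group $\mathfrak S_r$ over $F$. So does $E=\mathbb Q(\gamma)$.

Suppose $E\cap E'\ne F$. Every proper normal subgroup of $\mathfrak S_r$ lies in the alternating group, so this intersection contains $\sqrt{\operatorname{disc}A}$. The only quadratic subextension of $E'$ is $F(\sqrt{\operatorname{disc}W})$. Thus $\operatorname{disc}A\cdot\operatorname{disc}W$ is a square in $F$. But the general discriminant $\operatorname{disc}A$ is irreducible and involves $a_1$, while $\operatorname{disc}W$ does not involve $a_1$. This is a contradiction. Therefore $W$ has group $\mathfrak S_r$ over $\mathbb Q(\gamma)$.

Outside a proper algebraic set of parameters, the values $y/A(y)$ at the $r$ roots of $W$ are defined and distinct. To see that the exceptional set is proper, take $A=s^r+1$ over $\mathbb C$. Then $W=(r-1)s^r-1$, and the values are $(r-1)y/r$.

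Choose a Hilbert specialization outside this closed, nowhere dense set. The Galois group permutes the $r$ distinct values as $\mathfrak S_r$, which proves the claim. □

**Theorem C.2 (the degree bound is attained).** *For each $r\ge2$, there is a strict-gap instance with $Q=r+3$, fixed widths and $m=r$ for which $P_1$ has a threshold of degree $r$ with Galois group $\mathfrak S_r$. For $r=5$, the instance can be chosen on the deployed family. This threshold is not expressible by radicals when $r\ge5$.*

*Proof. Construction.* Use the centers $J=\{2,\dots,r+1\}$ once each. Choose $\frac12<y_2<\dots<y_{r+1}<1$ with

$$s_0:=\Big(\sum_{j\in J}1/y_j\Big)^{-1}<\prod_{j\in J}y_j.$$

This holds when the $y_j$ are close to one. Also $s_0<\frac12$. Put $y_1=\frac12$ and choose a rational $y_{r+2}\in(y_{r+1},1]$. Take a rational $g>0$ smaller than $\frac12-s_0$ and all gaps among $y_1,\dots,y_{r+2}$.

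For $\gamma_j=y_j-s_0$, $j\in J$, we have $s_\gamma=s_0$. Perturb $\gamma$ to a vector supplied by Lemma C.1, and choose a rational $d_0$ close to $\frac12-s_0$. Redefine

$$y_j=s_\gamma+\gamma_j\quad(j\in J),\qquad y_1=s_\gamma+d_0,\qquad y_0=y_1-g.$$

For a small perturbation, $d_0>g$, all gaps from $y_1$ onward exceed $g$, and $\beta=s_\gamma/A(s_\gamma)<1$.

Fix the rational widths

$$\sigma_0=1-g/d_0,\qquad \sigma_1=\sigma_{r+2}=1,\qquad \sigma_j=\gamma_j/d_0\quad(j\in J).$$

Fix $c_{r+2}=y_{r+2}$. Give every other center a rational interval of length at most $\delta$ with $y_j$ in its interior, and impose the strict gaps $g$.

*No base lies just above $\beta$.* Suppose label one wins with $s\le c_0$, and put $d=c_1-s$. Adding $c_0-s>\sigma_0d$ and $c_1-c_0>g$ gives $d>d_0$. Each used center then satisfies $c_j\ge s+\sigma_jd>s+\gamma_j$. Hence $p\le s/A(s)\le\beta$.

If instead $s>c_0$, then

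$$p>\frac{y_0-\delta}{\prod_{j\in J}(y_j+\delta)}.$$

For small $\delta$, this constant exceeds $\beta$, because $y_0>s_\gamma$.

*Bases approach $\beta$.* Take $s=s_\gamma$ and let $d\downarrow d_0$. Set $c_1=s+d$ and $c_j=s+\sigma_jd$ for $j\in J$. Choose $c_0$ in the nonempty interval $(s+\sigma_0d,\ c_1-g)$. These vectors tend to $y$ and eventually belong to the family. Label one wins, since its only ties are with larger indices. The ratios $s/M(c)$ tend to $\beta$, so $\beta$ is a threshold.

*The deployed family.* For $r=5$, start from $(y_2,\dots,y_7)=(.75,.80,.85,.90,.95,.98)$. Then $s_0<.17$ and $\prod_{j\in J}y_j=.43605$. The value $g=.96/10008$ meets every requirement above, and $c_0>.02+g$ throughout the chosen interval. The widths also exceed the deployed floor $10^{-4}$. Finally, $\mathfrak S_r$ is not solvable for $r\ge5$. □

### C.2 The Constraint Dichotomy

**Theorem C.3 (polynomial time or NP-hardness).** *Fix a finite set $\Gamma$ of rational linear forms. If all are bimonotone, the exact label set of a $\Gamma$-family is computable in polynomial time. Otherwise attainability is NP-hard, and deciding whether the label set is a singleton is coNP-hard. Hardness holds with $p=1$, equal fixed widths, separated center intervals and all $k_j\le1$.*

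*Proof.* In the first case, the gains belong to a fixed finite set, so Corollary B.4 applies with polynomial $N$.

Otherwise some form has two coefficients of the same sign. Fill its other arguments with distinct unused centers fixed by point intervals. After rescaling, we can place $X+bY$ in any rational interval, for any two further centers $X,Y$. Here $b\in(0,1]$ is a fixed rational.

We reduce from the NP-complete problem of deciding whether an $n$-vertex graph has a vertex cover of size at most $B<n$ (Karp, 1972). Add isolated vertices so that $2^{-n}<b/16$.

*Vertices.* For $1\le i\le n$, put $\eta_i=\frac12+\frac{i}{8n}$ and $\zeta_i=\frac32\eta_i$. For a small rational $\delta>0$, define the rational number $\xi_i$ by

$$(1-b\delta/\xi_i)(1+\delta/\eta_i)(1+\delta/\zeta_i)=1+\delta^3.\tag{11}$$

Introduce three centers, each used once, of the form

$$X_i=\xi_i-b\delta x_i,\qquad Y_i=\eta_i+\delta x_i,\qquad Z_i=\zeta_i+\delta x_i,\qquad 0\le x_i\le1.$$

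This form is enforced by their intervals and by fixing $X_i+bY_i$ and $X_i+bZ_i$.

Expanding (11) gives $\xi_i=\frac35b\eta_i+O(\delta)$, uniformly in $i$ and $n$. Take $\delta=\delta_0/n$, where the rational $\delta_0\le b/8$ is sufficiently small and depends only on $b$. The $3n$ intervals are then pairwise disjoint and lie in $(b/4,1)$, with every $X_i<\frac12$. Place the fixed auxiliary centers in $(b/8,b/4)$.

Let $\phi_i(x_i)=\log\big(X_iY_iZ_i/(\xi_i\eta_i\zeta_i)\big)$ and $t=\log(1+\delta^3)$. Then $\phi_i(0)=0$, $\phi_i(1)=t$ and $\phi_i''\le-\delta^2$. Consequently

$$\phi_i(x)\ge tx+\tfrac12\delta^2x(1-x)\ge0.$$

In particular, $\phi_i(b/2)\ge b\delta^2/8\ge\delta^3\ge t$. By concavity, $\phi_i\ge t$ on $[b/2,1]$.

*Edges.* For each edge $ij$ with $i<j$, impose

$$Y_i+bY_j\ge\eta_i+b\eta_j+b\delta,\qquad\text{that is,}\qquad x_i+bx_j\ge b.$$

The indicator of every vertex cover is feasible. Conversely, for any feasible $x$, the set $\{i:x_i\ge b/2\}$ is a vertex cover. If $\nu$ is the minimum cover size and $M_0=\prod_i\xi_i\eta_i\zeta_i$, it follows that

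$$\min M=M_0(1+\delta^3)^\nu.$$

*Decoding.* Put $T=M_0(1+\delta^3)^B$. The product is below $2^{-n}<b/16$ throughout $[0,1]^n$. So is $T$, which is its value at any binary point with $B$ ones. Add the unused fixed centers $c_0=T/2$ and $c_1=3T/2$, and index all centers increasingly. Take $p=1$ and equal widths.

Since $c_2>b/8$, the product lies below the midpoint of $c_1$ and $c_2$. Its label is zero when $M\le T$ and one otherwise. Label zero is therefore attainable exactly when $\nu\le B$. Label one is attained at $x=(1,\dots,1)$, so the label set is a singleton exactly when $\nu>B$. All constructed numbers have polynomial bit length. □
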